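# The Sample Cost of Learning the Distribution First in Correlated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A correlated bandit instance [3] has a latent random variable $X$, with unknown distribution $p$ on an alphabet $\mathcal X$ of $n$ states, and known reward functions $g_1,\dots,g_K:\mathcal X\to[0,1]$. A pull of arm $k$ returns $g_k(X)$ for a fresh draw of $X$.

Jali and Juneja [1] form an estimate $\tilde P$ of $p$ and rank the arms by $\tilde g_k=\sum_x g_k(x)\tilde P(x)$. Their Theorem 5 asserts that this finds the best arm with a number of pulls independent of $n$, even when the arms are not invertible.

Their estimators use the pre-image of each observed reward, but never its numerical value. We call a learner *reward-blind* if its sampling, stopping and estimation all have this property. We ask how well any such learner can do.

Fix $K$ and an error probability $\delta\le10^{-3}$, and let the best arm lead by at least $\Delta$, where $\Delta\le10^{-7}$. These constants are not optimised. Up to powers of $\log n$, we determine the worst-case number of pulls per arm.

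| Reward-blind learner | Pulls per arm | Holds for |
|---|---|---|
| Outputs a probability vector (e.g. maximum likelihood) | $\tilde\Theta(n/\Delta^2)$ | $K\ge2$ |
| Unbiased and linear (e.g. the pseudo-inverse) | $\tilde\Theta(n/\Delta^2)$ | $K\ge3$ |
| Unrestricted | $\tilde\Theta(1/\Delta^2+\sqrt n/\Delta)$ | $K\ge3$ |

The main result is the lower bound in the last row (Theorem 2). It allows bias, negative entries and adaptive sampling. It holds on a three-arm example in which $p$ is identifiable and every pre-image has at most six states. Section 7 gives an algorithm attaining this rate.

Comparing sample means takes only $O(1/\Delta^2)$ pulls per arm. The dependence on $n$ is therefore entirely the cost of passing through one reward-blind estimate of the distribution. The same example shows that Algorithm 2 of [1] is not $(0,\delta)$-PAC.

## 2 Existing Work - Estimators of the Latent Distribution

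Gupta, Joshi and Yağan [2] show that $p$ can be learned if and only if the sample generation matrix has rank $n$. They give Cramér–Rao bounds, and propose the pseudo-inverse and maximum likelihood estimators together with several sampling rules. All of these are reward-blind. Their $O(1/t)$ bound on the squared error has an instance-dependent constant.

Jali and Juneja [1] combine the pseudo-inverse with Successive Elimination [5]. Their analysis rests on their inequality (40), a Hoeffding bound for $\tilde g_k$ that does not involve $n$. Theorem 2 implies that, under round robin sampling, no reward-blind estimator satisfies such a bound on all instances. The pseudo-reward algorithms of [3, 4] use the reward values directly and fall outside our lower bounds.

We know of no earlier bounds for the reward-blind problem, but several ingredients come from elsewhere.

- Fixing the rewards in advance while hiding them during exploration is the task-agnostic setting of reinforcement learning [6].
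- A cost of insisting on nonnegative estimates appears in differential privacy [7].
- Theorem 1 is a trace bound on the norm of a projection. The use of Hadamard matrices for such bounds goes back to Sobczyk [8]. Encoding linear equations by three marginals is in the spirit of [9].
- Lemma 2 adapts the moment matching method of [10, 11].
- Our algorithm is a smoothed, sample-split form of Neyman's minimum $\chi^2$ estimator [12].

## 3 The Reward-Blind Setup

### 3.1 Notation

The pre-images of arm $k$ partition $\mathcal X$ into *blocks*, and the $K$ partitions form the *design*. The sample generation matrix $A$ has one row for each block of each arm, namely its indicator. It has $m\le Kn$ rows. Put $Q=Ap$, and let $\hat Q$ list each arm's empirical block frequencies.

A *reward assignment* is a choice of functions $g_k:\mathcal X\to[0,1]$ whose pre-images are exactly these blocks. Write $\mu_k=\langle g_k,p\rangle$ and $\tilde g_k=\langle g_k,\tilde P\rangle$.

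A *reward-blind learner with budget $t$* knows the design, $\Delta$ and $\delta$. It pulls each arm at most $t$ times, possibly adaptively and at random, and sees the block containing each draw. It outputs a vector $\tilde P\in\mathbb R^{\mathcal X}$. The learner is *$(\Delta,\delta)$-correct* if

$$\mathbb P(\tilde g_{k^*}>\tilde g_k\text{ for all }k\ne k^*)\ge1-\delta$$

for every $p$ and every fixed reward assignment whose best arm $k^*$ leads by at least $\Delta$.

Sections 3 to 6 assume $\Delta\le10^{-7}$ and $\delta\le10^{-3}$. There, implied constants are absolute, and $o(1)$ refers to $n\to\infty$, uniformly in $\Delta$.

We build the examples for convenient $n$ and the least $K$. Adding states as singleton blocks, on which $p$ and all test functions vanish, covers every large $n$. Adding constant arms covers larger $K$.

### 3.2 Approach for Analysis

The first step turns correct rankings into accurate estimates. Let $S=\sum_x\tilde P(x)$. Put $\bar P=\tilde P/S$ if $S>0$, and $\bar P=0$ otherwise.

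**Lemma 1.** *Let the learner be $(\Delta,\delta)$-correct, with $K\ge2$. Fix $p$ and a function $z$ that is constant on the blocks of some arm $k$. With probability at least $1-2\delta$,*

$$S>0\quad\text{and}\quad|\langle z,\bar P-p\rangle|\le8\Delta\|z\|_\infty .$$

*Proof.* By scaling, it suffices to prove the bound $8\Delta$ when $\|z\|_\infty\le1$. Put $g=\frac12+\frac z4$ and $\mu=\langle g,p\rangle$. Fix an arm $l\ne k$ and any reward assignment $(u_j)$. Consider

$$g_k=g+\eta u_k,\qquad g_l=\mu\pm2\Delta+\eta u_l,\qquad g_j=\eta u_j\quad(j\ne k,l).$$

For all small $\eta>0$, both signs give reward assignments with gap above $\Delta$. The best arm is $l$ for the plus sign and $k$ for the minus sign. The law of $\tilde P$ depends on neither the sign nor $\eta$. Hence, with probability at least $1-2\delta$,

$$|\langle g-\mu+\eta(u_k-u_l),\tilde P\rangle|<2\Delta S .$$

Along a sequence $\eta\to0$, this holds infinitely often with probability at least $1-2\delta$. On that event $S>0$ and $|\langle g,\bar P\rangle-\mu|\le2\Delta$. □

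We will make $p$ sparse and random. A state drawn through two different arms may then be identified exactly. The next lemma attaches to each such state a sign that repeated draws do not reveal.

**Lemma 2.** *For every integer $L\ge4$ there is a random pair $(\lambda,\omega)\in[L^{-2},1]\times\{\pm1\}$ with $\mathbb E[\lambda\omega]\ge\mathbb E[\lambda]/40$ and the following property. If $h$ is conditionally Poisson$(\lambda)$, then $\omega$ is a fair sign given $h=k$, for each $2\le k\le L+1$.*

*Proof.* Let $\lambda_0,\dots,\lambda_L$ be the extremal points of the Chebyshev polynomial $T_L$, mapped affinely to $[L^{-2},1]$. Let $b_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial. Then $\sum_jb_jF(\lambda_j)=F(0)$ for every polynomial $F$ of degree at most $L$. The signs of the $b_j$ alternate, so

$$\sum_j|b_j|=T_L\Big(\frac{L^2+1}{L^2-1}\Big)\le\Big(\frac{L+1}{L-1}\Big)^L\le9 .$$

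Take $(\lambda,\omega)=(\lambda_j,\operatorname{sign}b_j)$ with probability proportional to $|b_j|e^{\lambda_j}/\lambda_j$. Then $\mathbb E[\omega\mathbb 1_{h=k}]$ is proportional to $\sum_jb_j\lambda_j^{k-1}$, which vanishes for $2\le k\le L+1$. Expanding the exponential to degree $L$ gives

$$\frac{\mathbb E[\lambda\omega]}{\mathbb E[\lambda]}=\frac{\sum_jb_je^{\lambda_j}}{\sum_j|b_j|e^{\lambda_j}}\ge\frac{1-9e/(L+1)!}{9e}\ge\frac1{40}.\qquad\square$$

**The Poisson experiment.** Let $K\le3$. Given $t$ and $L$, put $s=\lceil12t/\mathbb E\lambda\rceil\le13tL^2$. Draw $s$ independent *atoms* $(x_i,\lambda_i,\omega_i)$. Here $(\lambda_i,\omega_i)$ follows Lemma 2, and $x_i$ is a random state independent of that pair. Set

$$\Lambda=\sum_i\lambda_i,\qquad p=\frac1\Lambda\sum_i\lambda_ie_{x_i},$$

where $e_x$ is the unit vector at $x$.

Atom $i$ receives $h_i\sim\text{Poisson}(\lambda_i)$ *hits*. Each hit goes to a uniformly random arm, which records its block containing $x_i$. Each arm's records are shuffled. If every arm has at least $t$ records, we run the learner on them. Otherwise we output a fixed probability vector.

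Suppose $t\to\infty$ and $s/(L+2)!\to0$. With probability $1-o(1)$,

$$11t\le\Lambda\le13t,\qquad\text{every arm has at least $t$ records},\qquad\sum_ih_i\le14t,\qquad\max_ih_i\le L+1.\tag1$$

The first three statements follow from Chebyshev's inequality, and the last from $\mathbb P(h_i\ge k)\le1/k!$.

Given the atoms and the numbers of records, the records are independent samples under $p$. So Lemma 1 applies, with an extra $o(1)$ failure probability, to any test function chosen from the atoms and independent coins. The test function may not depend on the hits.

## 4 Limits of Reward-Blind Learning - A Three-Arm Example

The example encodes a fast Hadamard transform. Arm 1 observes the wires of the circuit, and arms 2 and 3 enforce its equations.

### The Circuit

Let $G=\frac12\mathbf 1\mathbf 1^T-I$ be of size $4\times4$. It is symmetric, its entries are $\pm\frac12$, and $G^2=I$.

Fix a large $d$. For $\tau\ge1$, let $G_\tau$ act on $(\mathbb R^4)^{\otimes d}$ as $G$ in coordinate $\tau\bmod d$. Put $M_0=I$ and $M_\tau=G_1\cdots G_\tau$. These matrices are commuting symmetric involutions.

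Let $r(j)$ be the distance from $j$ to $2d\mathbb Z$. The orthogonal matrix $M_\tau M_\nu$ applies $G$ in exactly $r(\tau-\nu)$ coordinates. Its entries are therefore at most $2^{-r(\tau-\nu)}$ in absolute value.

Define the sets of *wires* and *cycles* by

$$\mathcal W=\{0,\dots,3d\}\times[4]^d,\qquad\mathcal C=\{1,\dots,3d\}\times[4]^d .$$

Split $\zeta\in\mathbb R^{\mathcal W}$ into layers $\zeta_0,\dots,\zeta_{3d}$, and define $C\in\mathbb R^{\mathcal C\times\mathcal W}$ by

$$(C\zeta)_\tau=2\zeta_\tau-2G_\tau\zeta_{\tau-1}.$$

The row of $C$ indexed by $c=(\tau,u)$ is

$$e_{(\tau,u)}+e_{(\tau,u)}+e_{(\tau-1,u)}-\sum_{u'}e_{(\tau-1,u')},$$

where $u'$ runs over the three words that differ from $u$ only in coordinate $\tau\bmod d$. It has three positive and three negative terms, so we may write it as $\sum_{j\in\mathbb Z_6}(-1)^je_{w(c,j)}$.

### The Design

Let $\mathcal X=\mathcal C\times\mathbb Z_6$, so that $n=18d\,4^d$.

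- Arm 1 reveals the wire $w(c,j)$. Its blocks have size 2, 4 or 6.
- Arm 2 has the blocks $\{(c,j),(c,j+1)\}$ with $j$ even.
- Arm 3 has the blocks $\{(c,j),(c,j+1)\}$ with $j$ odd.

This design has $\operatorname{rank}(A)=n$. Indeed, if $Av=0$, arms 2 and 3 force $v(c,j)=(-1)^j\theta_c$, and arm 1 gives $C^T\theta=0$. The matrix $C$ has full row rank by its block triangular form, so $\theta=0$.

For $\zeta\in\mathbb R^{\mathcal W}$ define $f_\zeta(c,j)=(-1)^j(C\zeta)_c$. Put

$$\epsilon=1008\Delta,\qquad\rho=d2^{-d}=\sqrt{18d^3/n}.$$

**Lemma 3.** *We have $f_\zeta=z_1+z_2+z_3$, where $z_k$ is constant on the blocks of arm $k$ and $\|z_k\|_\infty\le60\|\zeta\|_\infty$. For fixed $p$ and $\zeta$, a $(\Delta,\delta)$-correct learner satisfies, with probability at least $1-6\delta$,*

$$S>0\quad\text{and}\quad|\langle f_\zeta,\bar P-p\rangle|\le\epsilon\|\zeta\|_\infty.\tag2$$

*Proof.* Let $z_1(x)=6\zeta(w(x))$ and $F=f_\zeta-z_1$. Then $\|F\|_\infty\le12\|\zeta\|_\infty$, and $\sum_j(-1)^jF(c,j)=0$ on every cycle.

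On cycle $c$, set $y_{-1}=0$ and $y_j=F(c,j)-y_{j-1}$ for $0\le j\le5$. Then $y_5=0$ and $|y_j|\le60\|\zeta\|_\infty$. Giving the block $\{(c,j),(c,j+1)\}$ the value $y_j$ defines $z_2$ and $z_3$.

Now apply Lemma 1 three times, noting that $8(6+60+60)=1008$. □

Below, a single subscript on $Z$, $\Phi$ or $R$ denotes a row.

**Lemma 4.** *There are matrices $Z\in\mathbb R^{\mathcal C\times\mathcal W}$ and $\Phi,R\in\mathbb R^{\mathcal W\times\mathcal W}$ such that*

(a) *$C^TZ=\Phi-R$, and $f_{\Phi_w}=0$ for every wire $w$;*

(b) *all entries of $R$ are at most $\rho$ in absolute value;*

(c) *$\operatorname{tr}(ZC^T)=|\mathcal C|/3$;*

(d) *all entries of $Z$ are at most $\frac12$ in absolute value, and each column has squared norm at most $d^3$.*

*Proof.* Let $J=\{d+1,\dots,2d\}$. For $i\in J$ and $0\le\nu\le3d$, let $\pi_\nu(i)$ be an integer nearest to $i$ with $r(\pi_\nu(i)-\nu)=d$. It lies in $\{1,\dots,3d\}$. Put

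$$\beta_{\tau\nu}=\sum_{i\in J}\big(\mathbb 1_{i\ge\tau}-\mathbb 1_{\pi_\nu(i)\ge\tau}\big),$$

so that $\beta_{0\nu}=\beta_{3d+1,\nu}=0$. For each pair of layers, define the submatrices

$$Z^{\tau\nu}=\tfrac12\beta_{\tau\nu}M_\tau M_\nu,\qquad\Phi^{\tau\nu}=\mathbb 1_{\tau\in J}M_\tau M_\nu,\qquad R^{\tau\nu}=|\pi_\nu^{-1}(\tau)|\,M_\tau M_\nu .$$

Since $G_{\tau+1}M_{\tau+1}=M_\tau$,

$$(C^TZ)^{\tau\nu}=(\beta_{\tau\nu}-\beta_{\tau+1,\nu})M_\tau M_\nu=\Phi^{\tau\nu}-R^{\tau\nu}.$$

Each row of $\Phi$ has layers $(M_\nu v)_\nu$ for some vector $v$, and so lies in the kernel of $C$. This proves (a).

The submatrix $R^{\tau\nu}$ vanishes unless $r(\tau-\nu)=d$. This gives (b) and $\operatorname{tr}R=0$. Since $\operatorname{tr}\Phi=d4^d$, (c) follows.

The column bound in (d) follows from $|\beta_{\tau\nu}|\le d$. For the entry bound, suppose that $i$ contributes to $\beta_{\tau\nu}$. Then $\tau$ lies on the path from $i$ to $\pi_\nu(i)$, along which $r(\cdot-\nu)$ increases by one at each step. Hence $|\tau-i|\le r(\tau-\nu)$. Contributions of each sign come from one side of $\tau$, so $|\beta_{\tau\nu}|\le r(\tau-\nu)+1$. Finally, $(r+1)2^{-r}\le1$ for integers $r\ge0$. □

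## 5 Analysis of the Three-Arm Example

Write $H=ZC^T$. By Lemma 4, its diagonal entries average $1/3$, its entries are at most 3 in absolute value, and its columns have squared norm at most $36d^3$.

### 5.1 Linear Learners

An *unbiased linear* learner pulls each arm $t$ times and outputs $B\hat Q$, where $B$ is a fixed matrix with $BA=I$. The choice in [1] is $B=A^+$.

**Theorem 1.** *On the design of Section 4, every $(\Delta,\delta)$-correct unbiased linear learner with $\Delta\le10^{-7}$ and $\delta\le10^{-3}$ has $t=\Omega\big(n/(\Delta^2\log^3n)\big)$.*

*Proof.* Let $B_w$ be the column of $B$ for the block of wire $w$, and fix a wire $w_0$. Apply $BA=I$ to $\sum_j(-1)^je_{(c,j)}$. The rows of $C$ sum to zero, so

$$\sum_wC_{cw}(B_w-B_{w_0})=\sum_j(-1)^je_{(c,j)} .$$

Pair this with $f_{Z_c}$ and sum over $c$. Lemma 4 gives

$$-\sum_w\langle f_{R_w},B_w-B_{w_0}\rangle=6\operatorname{tr}H=2|\mathcal C|\ge|\mathcal W| .$$

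So for some $w$, the function $f=f_{R_w}$ satisfies $|\langle f,B_w-B_{w_0}\rangle|\ge1$.

Choose states $x_0,x_1$ in the blocks of $w,w_0$, and let $x_2,x_3$ be their successors on their cycles. Take $p=\frac14\sum_ae_{x_a}$, so that $\langle f,p\rangle=0$. Represent each draw as $x_U$ with $U$ uniform on $\mathbb Z_4$.

The variable $Y=\langle f,\tilde P\rangle$ has mean zero. The draws of arm 1 alone give

$$\mathbb EY^2\ge\frac1{8t}.\tag3$$

It is a sum of independent terms, each uniform on a list of four values, so $\mathbb EY^4\le4(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $Y^2\ge1/(32t)$ with probability at least $9/64$.

Now shift all the indices $U$ by a common element of $\mathbb Z_4$. This gives four outputs with the same law and with average $BAp=p$. By Lemma 1, the three shifted outputs all have positive total mass with probability at least $1-6\delta$. In that case $S\le4$.

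Together with (2), this gives $|Y|\le4\epsilon\rho$ with probability at least $1-12\delta$. Since $12\delta<9/64$, we obtain $1/(32t)\le16\epsilon^2\rho^2$. □

**Corollary 1.** *Run Algorithm 2 of [1] with any fixed confidence parameters, starting its tests once each arm has been pulled, so that $\hat Q$ is defined. For large $d$, there is an instance on the design of Section 4 where it eliminates the best arm with probability at least $1/64$.*

*Proof.* The derivation of (3) did not use correctness. Apply it with $B=A^+$ and $t=1$, and split $f$ as in Lemma 3. For some $k$, the variable $\langle z_k,\tilde P\rangle$ has standard deviation at least $1/9$, while $\|z_k\|_\infty\le60\rho$.

For one choice of sign, $g_k=\frac12\pm z_k/(240\rho)$ gives $\tilde g_k$ a standard deviation of $\Omega(1/\rho)$. This estimate has mean in $[0,1]$ and is determined by 64 equally likely outcomes. On one of them it is therefore $-\Omega(1/\rho)$.

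Give the other arms reward zero, and perturb all rewards slightly as in Lemma 1. Arm $k$ is best. The first elimination threshold does not depend on $d$, so arm $k$ is eliminated on that outcome when $d$ is large. □

### 5.2 Restriction Relaxed

**Theorem 2.** *On the design of Section 4 with $d$ large, every $(\Delta,\delta)$-correct reward-blind learner with $\Delta\le10^{-7}$ and $\delta\le10^{-3}$ has budget*

$$t=\Omega\Big(\frac1{\Delta^2}+\frac{\sqrt n}{\Delta\log^3n}\Big).$$

The proof uses two tests. The first forces the estimate to correlate with the small rows of $R$ at the observed wires. The second shows that this correlation produces a large error elsewhere.

*Proof.* Take two states in different blocks of arm 1, and give the first probability $\frac12\pm9\Delta$ and the second the rest. By Lemma 1, the learner distinguishes the two signs with error at most $2\delta$ from $3t$ draws. The standard bound for testing a coin gives $t=\Omega(\Delta^{-2})$. This proves the theorem when $\Delta<d^3/\sqrt n$.

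Now let $\Delta\ge d^3/\sqrt n$. Suppose that a correct learner has budget

$$t=\Big\lceil\frac{\kappa\sqrt n}{\Delta d^3}\Big\rceil,$$

where $\kappa\le1$ is a small absolute constant. Run the Poisson experiment with $L=d$ and each $x_i=(c_i,j_i)$ uniform on $\mathcal X$. We have $t\to\infty$ and $t=O(n/d^6)$. Hence (1) holds with probability $1-o(1)$, and

$$\rho^2s=O(td^5/n)=o(1).\tag4$$

The signs $\sigma_i=(-1)^{j_i}$ are fair and independent of all the $c_i,\lambda_i,\omega_i$. Define

$$V_i=\omega_i\sigma_iZ_{c_i},\qquad\zeta=\sum_{i\le s}V_i .$$

**Part (A) - The first test.** Its true value satisfies

$$\Lambda\langle f_\zeta,p\rangle=\sum_i\omega_i\lambda_iH_{c_ic_i}+\sum_{i\ne i'}\sigma_i\sigma_{i'}\omega_i\lambda_{i'}H_{c_ic_{i'}} .$$

The first sum has mean at least $s\,\mathbb E[\lambda]/120\ge t/10$ and variance $O(t)$. The second has mean zero and second moment at most $72s^2d^3/|\mathcal C|=o(t^2)$. So $\langle f_\zeta,p\rangle\ge1/200$ with probability $1-o(1)$.

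Each coordinate of $\zeta$ is a sum of independent symmetric terms bounded by 1. Their total variance is at most

$$v=sd^3/|\mathcal C|=O\big(d^2/(\Delta\sqrt n)\big).$$

Put $u=1/(1000\epsilon)\ge6$. Then $ev/u=O(d^2/\sqrt n)\le n^{-1/3}$. By Bennett's inequality, a coordinate exceeds $u$ in absolute value with probability at most $2(ev/u)^u\le2n^{-2}$. Thus $\epsilon\|\zeta\|_\infty\le1/1000$ with probability $1-o(1)$.

The vector $\zeta$ depends only on the atoms, so (2) yields

$$\mathbb P\big(\langle f_\zeta,\bar P\rangle\ge1/250\big)\ge1-6\delta-o(1).\tag5$$

**Part (B) - Averaging over what the learner cannot see.** For each atom, reveal its hits, their arms and the recorded blocks. Reveal further information as follows.

- *No hit, or a single hit on arm 2 or 3.* Reveal $c_i$ and $\omega_i$. The sign $\sigma_i$ remains fair, so $V_i$ is uniform on $\pm Z_{c_i}$.
- *Between 2 and $L+1$ hits.* Reveal $x_i$. By Lemma 2, $\omega_i$ is fair, so $V_i$ is again uniform on $\pm Z_{c_i}$.
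- *A single hit, on arm 1.* Reveal $\omega_i$, and let $\mathcal I$ be the set of these atoms. The state $x_i$ is uniform on the block of $w_i=w(x_i)$, whose size is $n_i\in\{2,4,6\}$. The conditional mean of $V_i$ is
$$\frac{\omega_i}{n_i}\sum_cC_{cw_i}Z_c=\frac{\omega_i}{n_i}(\Phi_{w_i}-R_{w_i}).$$
- *More than $L+1$ hits.* Reveal the whole atom. Under (1) there are no such atoms.

The output depends only on the revealed information and independent coins. Given these, the $V_i$ are independent, and each is uniform on a list of 12 vectors, with repetitions allowed.

Represent $V_i$ by a uniform position in its list. For $a\in\mathbb Z_{12}$, shift every position by $a$ and call the resulting sum $\zeta^{(a)}$. Each pair $(\zeta^{(a)},\bar P)$ has the law of $(\zeta,\bar P)$. So the inequality in (5) holds for all twelve with probability at least $1-72\delta-o(1)$.

Under (1),

$$\frac1{12}\sum_a\zeta^{(a)}=\sum_{i\in\mathcal I}\frac{\omega_i}{n_i}(\Phi_{w_i}-R_{w_i}).$$

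For every $i\le s$, put $a_i=\langle f_{R_{w(x_i)}},\bar P\rangle$. Since $f_{\Phi_w}=0$ and $n_i\ge2$, averaging the twelve inequalities gives $\sum_{i\in\mathcal I}|a_i|\ge1/125$. Also $|\mathcal I|\le14t$. By Cauchy–Schwarz,

$$\mathbb P\Big(\sum_{i\le s}a_i^2\ge\frac1{500^2\,t}\Big)\ge1-72\delta-o(1).\tag6$$

**Part (C) - The second test.** Draw fresh independent fair signs $\xi_i$, and let $\zeta'=\sum_{i\le s}\xi_iR_{w(x_i)}$. Then $\langle f_{\zeta'},\bar P\rangle=\sum_i\xi_ia_i$.

By Paley–Zygmund, this sum is at least $\frac12(\sum_ia_i^2)^{1/2}$ in absolute value with conditional probability at least $3/16$. With (6), for large $d$,

$$\mathbb P\Big(|\langle f_{\zeta'},\bar P\rangle|\ge\frac1{1000\sqrt t}\Big)\ge\frac16.\tag7$$

We next bound the true value. Averaging over the $\xi_i$ gives

$$\mathbb E\big(\Lambda\langle f_{\zeta'},p\rangle\big)^2=\sum_i\mathbb E\Big(\sum_{i'}\lambda_{i'}\sigma_{i'}(CR_{w(x_i)})_{c_{i'}}\Big)^2\le s\cdot36\rho^2\cdot13t .$$

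The cross terms vanish because each contains an independent fair sign $\sigma_{i'}$ with $i'\ne i$. By (4), the right side is $o(t)$. Hence $|\langle f_{\zeta'},p\rangle|\le1/(2000\sqrt t)$ with probability $1-o(1)$.

Hoeffding's inequality and a union bound give $\|\zeta'\|_\infty\le2\rho\sqrt{s\log n}$ with probability $1-o(1)$. The vector $\zeta'$ does not depend on the hits, so (2) applies to it. Since $6\delta<1/6$, these events intersect the event in (7). Therefore

$$\frac1{2000\sqrt t}\le2\epsilon\rho\sqrt{s\log n}.$$

Substituting $s\le13td^2$ and $\rho=\sqrt{18d^3/n}$ gives $1=O(\Delta td^3/\sqrt n)=O(\kappa)$. This is a contradiction for small $\kappa$. □

## 6 Learners that Output a Probability Vector

Call a learner *proper* if $\tilde P$ is always a probability vector. For such learners two arms already force a nearly linear cost.

Let $\mathcal X=[N]\times\{1,2,3\}$, so that $n=3N$. On state $(i,a)$, arm 1 reveals $i$ and whether $a=1$. Arm 2 reveals $i$ and whether $a=3$. Again $\operatorname{rank}(A)=n$.

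**Theorem 3.** *On this design with $n$ large, every proper $(\Delta,\delta)$-correct reward-blind learner with $\Delta\le10^{-7}$ and $\delta\le10^{-3}$ has $t=\Omega\big(n/(\Delta^2\log^3n)\big)$. If also $\Delta\le1/(2000\sqrt{\log_2n})$, then $t=\Omega(n/\Delta^2)$.*

*Proof.* Write $\theta_i=\tilde P(i,2)\ge0$. Since $\mathbb 1_{a=2}=\mathbb 1_{a\ne1}-\mathbb 1_{a=3}$, Lemma 1 gives, for every fixed $\zeta\in\mathbb R^N$,

$$\mathbb P\Big(\Big|\sum_i\zeta_i\big(\theta_i-p(i,2)\big)\Big|\le16\Delta\|\zeta\|_\infty\Big)\ge1-4\delta.\tag8$$

**Part (A) - Small gaps.** Assume $\Delta\le1/(2000\sqrt{\log_2n})$. Put $\gamma=1000\Delta$, and suppose that $t=\lfloor N/(24\gamma^2)\rfloor$ suffices. Draw independent uniform $v_i\in\{0,1,2\}$, and set

$$p(i,2)=\frac{v_i\gamma}N,\qquad p(i,1)=p(i,3)=\frac{1-v_i\gamma}{2N}.$$

Give the learner $t$ samples from each arm. Let $N_i$ count the samples with first coordinate $i$, so that $\mathbb EN_i\le1/(12\gamma^2)$. Chernoff's bound gives

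$$\mathbb P\big(N_i\ge1/(2\gamma^2)\big)\le2^{-1/(2\gamma^2)}\le N^{-2}.$$

Let $E$ be the event that all $N_i<1/(2\gamma^2)$ and $\sum_i\theta_i\le2\gamma$. It is determined by the data and the learner's coins. By (8) and the law of large numbers, $\mathbb P(E)\ge1-4\delta-o(1)$.

The posterior weight $\ell_v$ of $v_i=v$ is a product of $N_i$ factors $1\pm v\gamma$. On $E$,

$$\ell_1^2\le(1+2\gamma^2)^{N_i}\ell_0\ell_2\le3\ell_0\ell_2,\qquad\text{so}\qquad\ell_1\le6\ell_0+\ell_2/8 .$$

Let $\zeta_i$ equal $-6$, $1$ or $-\frac18$ according as $v_i$ is $0$, $1$ or $2$. On $E$ its posterior mean is nonpositive. Hence $Y=\mathbb 1_E\sum_i\zeta_i\theta_i$ has $\mathbb EY\le0$.

On the other hand, $\mathbb E[\zeta_iv_i]=1/4$, so $\sum_i\zeta_ip(i,2)\ge0.24\gamma$ with probability $1-o(1)$. By (8), $Y\ge0.14\gamma$ with probability at least $1-8\delta-o(1)$. Also $Y\ge-12\gamma$ always. Thus $\mathbb EY>0$, a contradiction.

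**Part (B) - Larger gaps.** It is enough to show $t=\Omega(n/\log^2n)$. Let $L=\lceil\log N\rceil$, and suppose that $t=\lfloor N/(13L^2)\rfloor$ suffices. Run the Poisson experiment, which has $s\le N$ atoms, with $x_i=(i,a_i)$ and $a_i$ uniform on $\{1,2,3\}$. Put

$$\zeta_i=\omega_i\mathbb 1_{a_i=2}-\mathbb 1_{a_i\ne2}\quad(i\le s),\qquad\zeta_i=0\quad(i>s).$$

Condition on the hits and records. If $h_i\le1$, then $a_i=2$ has conditional probability at most $\frac12$. If $2\le h_i\le L+1$, then $\omega_i$ is fair and independent of $a_i$. In both cases $\zeta_i$ has nonpositive conditional mean. So $Y=\mathbb 1_{\max_ih_i\le L+1}\sum_i\zeta_i\theta_i$ has $\mathbb EY\le0$.

The sum $\Lambda\sum_i\zeta_ip(i,2)=\sum_i\lambda_i\omega_i\mathbb 1_{a_i=2}$ has mean at least $t/10$ and variance $O(t)$. By (1) and (8), $Y\ge1/200-16\Delta$ with probability at least $1-4\delta-o(1)$. Since $Y\ge-1$ always, $\mathbb EY>0$. This is a contradiction. □

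## 7 A Nearly Optimal Reward-Blind Algorithm

This section allows any design and any $\Delta,\delta\in(0,1)$.

### 7.1 Algorithm

By Theorems 1 and 3, a fixed left inverse or a nonnegative estimate cannot reach the rate of Theorem 2. We therefore learn least squares weights from half of the data and leave the fit unconstrained.

**Algorithm 1** Reweighted Pseudo-Inverse

1. **Input:** the matrix $A$, a budget $t=2t_0$, and $\delta$. Set $\ell=4\log(4m/\delta)$.
2. Pull each arm $t_0$ times. For each block $y$, let $D_y$ be its count plus $\ell$.
3. Pull each arm $t_0$ more times. Form $\hat Q$ from these pulls alone.
4. **Return** a minimiser $\tilde P\in\mathbb R^{\mathcal X}$ of $\sum_y\big((AP)_y-\hat Q_y\big)^2/D_y$.

If $\operatorname{rank}(A)=n$, then given step 2 the output is a left inverse of $A$ applied to $\hat Q$. It is therefore unbiased.

### 7.2 Analysis

**Theorem 4.** *For every $p$ and every fixed reward assignment, with probability at least $1-\delta$,*

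$$\max_k|\tilde g_k-\mu_k|\le\alpha:=\frac3{t_0}\sqrt{(t_0+n\ell)\log(4K/\delta)} .$$

*Hence Algorithm 1 is $(\Delta,\delta)$-correct with budget*

$$t=O\Big(\frac{\log(2K/\delta)}{\Delta^2}+\frac{\sqrt n\,\log(2nK/\delta)}\Delta\Big).$$

*Proof.* **Part (A) - The weights.** We claim that $t_0Q_y\le2D_y$ for all $y$, with probability at least $1-\delta/4$. If $t_0Q_y\le2\ell$, the inequality always holds. Otherwise, by Chernoff's bound, it fails with probability at most $e^{-t_0Q_y/8}\le\delta/(4m)$. Condition on weights for which the claim holds.

**Part (B) - The error.** Let $D=\operatorname{diag}(D_y)$, and let $\Pi$ be the orthogonal projection onto the range of $D^{-1/2}A$. Then $A\tilde P=D^{1/2}\Pi D^{-1/2}\hat Q$, and the same map fixes $Q$.

Fix $k$. Let $z\in[0,1]^m$ hold the rewards of arm $k$ on its blocks and zero elsewhere. Then

$$\tilde g_k-\mu_k=\langle\phi,\hat Q-Q\rangle,\qquad\phi=D^{-1/2}\Pi D^{1/2}z .$$

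Since $\Pi$ is a contraction,

$$\sum_yD_y\phi_y^2\le\sum_yD_yz_y^2\le t_0+n\ell=:V .$$

The error is a sum of independent centred terms, one for each pull in step 3. Their total variance is at most $t_0^{-1}\sum_yQ_y\phi_y^2\le2V/t_0^2$. Each is at most $2\sqrt{V/\ell}/t_0$ in absolute value.

Apply Bernstein's inequality with $u=\log(4K/\delta)\le\ell/4$. With probability at least $1-\delta/(2K)$,

$$|\tilde g_k-\mu_k|\le\frac{2\sqrt{Vu}}{t_0}+\frac{4u\sqrt{V/\ell}}{3t_0}\le\alpha .$$

A union bound over $k$ gives the first statement. The best arm is ranked first once $2\alpha<\Delta$, which gives the second. □

When the gap is unknown, run Algorithm 1 with $t_0=2^j$ and confidence $\delta/(2j^2)$ for $j=1,2,\dots$. Stop when one estimate exceeds all the others by more than $2\alpha$. By Theorem 4 and a union bound, this procedure is $(0,\delta)$-PAC on instances with a unique best arm. The reward values enter only its stopping test and its final ranking.

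### 7.3 The Remaining Upper Bounds

**Proposition 1.** *The following budgets suffice for $(\Delta,\delta)$-correctness:*

(a) *$O(n\log(2K/\delta)/\Delta^2)$ for the pseudo-inverse;*

(b) *$O(\log(2/\delta)/\Delta^2)$ for the pseudo-inverse when $K=2$;*

(c) *$O((n+\log(2K/\delta))/\Delta^2)$ for a proper learner.*

*Proof.* (a) With $z$ as above, the error is $\langle\phi,\hat Q-Q\rangle$ for $\phi=AA^+z$. Here $\|\phi\|_2^2\le\|z\|_2^2\le n$. The squared ranges of $\phi$ on the $K$ arms therefore sum to at most $2n$. By Hoeffding's inequality, the error is at least $\Delta/2$ with probability at most $2e^{-t\Delta^2/(4n)}$. Take a union bound over the arms.

(b) View the blocks as vertices and the states as edges of a bipartite graph. The kernel of $A^T$ has one basis vector for each connected component, equal to $+1$ and $-1$ on its two sides. These vectors have disjoint supports, so $\|\phi\|_\infty\le2$. Apply Hoeffding's inequality.

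(c) Output a probability vector minimising $\max_k\|A_kP-\hat Q_k\|_1$, where the subscript selects the rows of arm $k$. Every error is at most $2\max_k\|\hat Q_k-Q_k\|_1$. Hoeffding's inequality and a union bound over sets of blocks give $\mathbb P(\|\hat Q_k-Q_k\|_1\ge\Delta/4)\le2^ne^{-t\Delta^2/32}$. □

This completes the table in Section 1. Part (b) shows that three arms are necessary in Theorems 1 and 2. For fixed $K$ and $\delta$, a factor of order $\log^4n$ remains between the $\sqrt n/\Delta$ terms of Theorems 2 and 4.
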